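\documentclass[envcountsect]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\newtheorem{exam}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\SOL}{{\rm SOL}}
\newcommand{\crit}{\operatorname{crit}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{On tensor complementarity problems with a constant number of solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
By a theorem of Murty, if a linear complementarity problem has the same finite number $k$ of solutions for every nonzero vector $q$, then $k=1$. We ask whether the same holds for the {\it tensor complementarity problem} (TCP), and find that the answer is governed by the parity of the dimension $n$. On every proper cone of dimension $n\geq2$, and for every sufficiently large $k$, we construct a tensor whose TCP has exactly $k$ solutions for each $q\neq0$. For even $n$ this tensor has the R$_0$ property. For odd $n$ and a semialgebraic cone, $k$ is determined by the Euler characteristic of the solutions at $q=0$, and the R$_0$ property forces $k=1$. Thus Murty's theorem extends to R$_0$-tensors precisely in odd dimensions. Moreover, on a semialgebraic cone an R$_0$-tensor can have $k=2$ only when $n=2$.
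\end{abstract}

\section{Introduction}\label{intro}

Much of the theory of the {\it linear complementarity problem} (LCP) describes how the $2^n$ complementary cones of a matrix cover $\R^n$; see \cite{CPS92}. They form a partition exactly when the matrix is a P-matrix \cite{STW58}. Murty \cite{Mu72} showed that they cannot cover the space evenly in any other way: if the LCP has the same finite number $k$ of solutions for all $q\neq0$, then $k=1$ and the matrix is a P-matrix. (The vector $q=0$ is left out because its solution set is a cone, and so is never finite with more than one point.) Cottle and Stone \cite{CS83} and Stone \cite{St86} went on to study matrices for which the number of solutions is constant on the interior of the set of solvable vectors.

For the {\it tensor complementarity problem} (TCP) \cite{SQ15}, complementary cones were introduced by Yu, Ling and He \cite{YLH16}. They proved that the solvable vectors form the union of these cones, and that the cones are closed when the principal sub-tensors are nonsingular. They also formulated the TCP on a general cone. Several other papers concern the number of solutions. Global uniqueness was studied by Bai, Huang and Wang \cite{BHW16}, and Gowda \cite[Prop.~6.2]{Go17} proved that a tensor with at most one solution for every $q$ has exactly one. Hieu \cite{Hi19} showed that the R$_0$ property and finiteness of the solution set are generic, and Palpandi and Sharma \cite{PS21} examined tensors with finite solution sets. We know of no work on constant numbers larger than one.

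The complementary cones of a tensor may be nonconvex and may be covered more than once, so the matrix theory gives little guidance. This leaves three questions: i) can a TCP have exactly $k>1$ solutions for every $q\neq0$? ii) can this happen for an R$_0$-tensor, or under the nonsingularity condition of \cite{YLH16}? iii) is any value of $k$ excluded?

We show that the answer to i) is yes for all $n\geq2$, all proper cones and all large $k$ (Theorem \ref{main}). On the nonnegative cone, the answer to ii) is yes if $n$ is even and no if $n$ is odd (Corollary \ref{dichotomy}). As for iii), an R$_0$-tensor never has $k=2$ when $n\geq3$ (Theorem \ref{two}). The negative results hold on all semialgebraic proper cones. They come from the topology of exactly $k$-to-one maps, a classical subject \cite{Ci43,He95}, and we claim novelty only for their application. Most of the work lies in the construction. For $n\geq3$ the unit sphere has no nontrivial connected covering space, so the map behind an example must have singularities. Whatever preimages are lost at one singularity must be recovered at another, for every single $q$. Such a balance is destroyed by ordinary polynomial approximation, and we have to build the map in a form that survives the passage to a tensor.

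Section \ref{model} fixes the problem and the notation. Section \ref{prelim} prepares the maps used in the construction, together with lemmas for joining and approximating them. Section \ref{exist} proves the existence theorem, Section \ref{top} proves the restrictions on $k$, and Section \ref{concl} records what remains open.

\section{The Model and Notation}\label{model}

Throughout, $n\geq2$ and $K\subset\R^n$ is a {\it proper} cone, that is, closed, convex, pointed and with nonempty interior. Its dual cone is $K^*$. For a real tensor $\A=(a_{i_1\ldots i_m})$ of order $m\geq2$ and dimension $n$, put
$$(\A x^{m-1})_i:=\sum_{i_2,\ldots,i_m}a_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m},\qquad \A x^m:=\langle x,\A x^{m-1}\rangle .$$
Every homogeneous polynomial map $\R^n\to\R^n$ of degree $m-1$ has this form. For $F:K\to\R^n$ and $q\in\R^n$, let
$$\SOL(K,q,F):=\{x\in K\mid F(x)+q\in K^*,\ \langle x,F(x)+q\rangle=0\}.$$
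We write $\SOL(K,q,\A)$ when $F(x)=\A x^{m-1}$. The tensor is an {\it R$_0$-tensor on $K$} if $\SOL(K,0,\A)=\{0\}$. As in \cite{YLH16}, it is {\it $K$-nonsingular} if $\A x^{m-1}\neq0$ on $K\setminus\{0\}$. For $\emptyset\neq\alpha\subseteq I_n:=\{1,\ldots,n\}$, the principal sub-tensor $\A_\alpha$ consists of the entries with all indices in $\alpha$.

\begin{definition}
Let $k$ be a positive integer. The tensor $\A$ has {\it constant multiplicity $k$ on $K$} if $\SOL(K,q,\A)$ has exactly $k$ elements for every $q\neq0$.
\end{definition}

\begin{exam}
Identify $\R^2$ with $\C$, and let $K=\R^2_+$ and $\A x^{m-1}=(x_1+{\rm i}x_2)^{4k-3}$. This map sends each coordinate half-axis onto itself. Hence there is no solution on $\partial K$ if $q<0$, and exactly one otherwise. On $\inte K$ the argument of $\A x^{m-1}$ runs once through $(0,\frac\pi2+2\pi(k-1))$. So there are $k$ interior solutions if $q<0$, and $k-1$ for all other $q\neq0$. Thus $\A$ has constant multiplicity $k$. The example does not extend by taking direct sums: two copies of it have $k^2$ solutions for most $q$, but only $k$ when $q_1=q_2=0$.
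\end{exam}

Let $\Pi$ be the Euclidean projection onto $K$. By Moreau's decomposition, $y\mapsto(\Pi y,\Pi y-y)$ is a bijection from $\R^n$ onto the set of orthogonal pairs in $K\times K^*$. Consequently $\Pi$ maps the solutions of the normal equation
\begin{equation}\label{normal}
F(\Pi y)+y-\Pi y=-q
\end{equation}
bijectively onto $\SOL(K,q,F)$; see \cite{FP03}.

We put $d:=n-1$ and denote by $S$ the unit sphere of $\R^n$. Fix $e\in\inte K^*$, and let
$$H:=\{x\mid\langle e,x\rangle=1\},\qquad \Omega:=K\cap H,\qquad \iota:H\to S,\quad \iota(x):=x/\|x\|.$$
We identify $H$ with $\R^d$. The set $\Omega$ is a compact convex basis of $K$, and its interior and boundary are taken in $H$. The map $\iota$ is a diffeomorphism onto an open hemisphere.

Smooth means $C^\infty$, and $\crit(f)$ is the set of critical points of $f$. A map on $S$ or on $H$ is {\it regular} if its components are quotients of polynomials whose denominators have no zero on the domain. The indicator function of a set $B$ is $\one_B$. A {\it disc} is a smoothly embedded closed $d$-dimensional ball. A {\it cap} is a closed round disc $D\subset S$, and $D':=S\setminus\inte D$ is the complementary cap.

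\section{Definitions and Lemmas}\label{prelim}

We shall use the {\it disc theorem} \cite{Pa60}, \cite[Sect.~8.3]{Hir76} in the following form. Let $X$ be a connected oriented smooth manifold without boundary, of dimension $d\geq2$. Then any two orientation-preserving embeddings of a finite disjoint union of closed $d$-balls into $X$ are carried one to the other by a compactly supported smooth isotopy of $X$ that starts at the identity.

\subsection{Maps of the sphere and their counting functions}

\begin{definition}
A {\it piece} is a regular map $g:S\to S$ together with a real algebraic set $Z_g\subseteq\crit(g)$ such that the {\it counting function}
$$c_g(y):=\#\big(g^{-1}(y)\setminus Z_g\big)$$
is finite for all $y\in S$. The piece is called {\it finite} if $Z_g=\emptyset$.
\end{definition}

The points of $Z_g$ will later become zeros of the tensor, which is why they are not counted. Our finite pieces come mostly from the following maps.

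\begin{definition}
A {\it block} on $\R^p$ is a polynomial map $G:\R^p\to\R^p$ with finite fibres such that $G^{-1}(0)=\{0\}$, the function $\|G\|$ is a polynomial, and for some real weights $w_1,\ldots,w_p>0$,
$$G(\tau^{w_1}x_1,\ldots,\tau^{w_p}x_p)=\tau G(x)\qquad\forall\,\tau>0 .$$
A {\it family} $\G$ is a finite list of blocks on the same space. Its counting function is $c_\G(y):=\sum_{G\in\G}\#G^{-1}(y)$.
\end{definition}

The function $c_\G$ is constant on open rays, and $c_\G(0)$ is the number of members of $\G$.

\begin{lemma}\label{blocks}
{\rm(i)} If $G$ is a block on $\R^n$, then $g:=G/\|G\|$ is a finite piece, and $c_g(y)=\#G^{-1}(y)$ for $y\in S$.

{\rm(ii)} For families $\G_1$ on $\R^{p_1}$ and $\G_2$ on $\R^{p_2}$, there is a family $\G_1\oplus\G_2$ on $\R^{p_1}\times\R^{p_2}$ with counting function $c_{\G_1}(u)\,c_{\G_2}(v)$.
\end{lemma}

\begin{proof}
(i) The map $g$ is regular because $\|G\|$ is a polynomial. Each curve $\tau\mapsto(\tau^{w_i}x_i)_i$ with $x\neq0$ meets $S$ exactly once, and $G$ maps it bijectively onto an open ray. Both $g^{-1}(y)$ and $G^{-1}(y)$ are therefore in bijection with the curves that are mapped onto the ray through $y$.

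(ii) Define $\Theta(u,v):=\big((a+2b)u,\ 2(a+b)v\big)$, where $a=\|u\|$ and $b=\|v\|$. The two components have norms $(a+b)^2-b^2$ and $2b(a+b)$, so
$$\|\Theta(u,v)\|=(a+b)^2+b^2.$$
On the segment $a+b=1$ the pair of norms is $(1-b^2,2b)$, which meets every ray of $\R^2_+$ exactly once. Since $\Theta$ is positively homogeneous of degree two, it is a bijection. It multiplies $u$ and $v$ by positive numbers when $(u,v)\neq0$. Hence, for blocks $G_1$ and $G_2$, the map $(x,x')\mapsto\Theta(G_1(x),G_2(x'))$ is a block, and its fibre over $(u,v)$ has $\#G_1^{-1}(u)\cdot\#G_2^{-1}(v)$ points. Take these blocks for all $G_1\in\G_1$ and $G_2\in\G_2$.
\qed\end{proof}

\begin{exam}\label{planar}
Say that a family on $\C=\R^2$ has {\it type} $(a,b)$ if its counting function equals $a$ away from $0$ and $b$ at $0$. The single block $z\mapsto z^{2h}$ has type $(2h,1)$. Now let $N\geq3$ and $\omega=\exp(2\pi{\rm i}/N)$. The map $(x_1,x_2)\mapsto x_1^2\omega^l+x_2^2\omega^{l+1}$ sends $\R^2$ onto the sector between $\omega^l$ and $\omega^{l+1}$. It is four-to-one over the interior and two-to-one over each open bounding ray. Together, the $N$ maps with $0\leq l<N$ cover every nonzero point four times. Their complex squares have polynomial moduli, and form a family of type $(8,N)$.
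\end{exam}

For $z\in\C^r$, put $T(z):=\{i\in I_r\mid z_i=0\}$. The next lemma shows that, up to a factor, the counting function can be prescribed arbitrarily on the coordinate strata.

\begin{lemma}\label{pattern}
Let $r\geq1$, and let $t$ assign a positive integer to each subset of $I_r$. There is an even integer $M>0$ such that each of the three functions
$$M,\qquad M\,t(T(z)),\qquad M\,t(T(z))+\one_{\{0\}}(z)$$
is the counting function of a family on $\C^r$.
\end{lemma}

\begin{proof}
Identify the functions of $T(z)$ with $(\R^2)^{\otimes r}$, where a vector $(a,b)$ in the $i$-th factor stands for the function equal to $a$ if $z_i\neq0$ and to $b$ if $z_i=0$. Let $\Gamma$ be the set of those functions that are counting functions of families. It is closed under addition. By Lemma \ref{blocks} and Example \ref{planar}, it contains all $r$-fold tensor products of the vectors $(2h,1)$, $h\geq1$, and $(8,N)$, $N\geq3$.

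Every function with positive integer values has a positive integer multiple in $\Gamma$. Indeed, let $u=(2L,1)$ and $v=(8,4L)$. As $L\to\infty$, the vectors $u/(2L)$ and $v/(4L)$ tend to the standard basis of $\R^2$. For a large integer $L$, the $2^r$ tensor products of $u$'s and $v$'s therefore form a basis in which the given function has positive coordinates. These coordinates are rational, and we may clear denominators.

Expanding $\one_{\{0\}}=((8,4)-(8,3))^{\otimes r}$ gives $\one_{\{0\}}=\gamma_+-\gamma_-$ with $\gamma_\pm\in\Gamma$. Choose an even $p$ such that the constant $p$ lies in $\Gamma$ and $pt-\gamma_-$ is positive. Then choose $p'\geq1$ with $\gamma:=p'(pt-\gamma_-)\in\Gamma$, and set $M:=pp'$. The constant $M$ lies in $\Gamma$, and so do
$$Mt=\gamma+p'\gamma_-\quad\text{and}\quad Mt+\one_{\{0\}}=\gamma+(p'-1)\gamma_-+\gamma_+ .$$
\qed\end{proof}

We shall choose families that cover $S$ evenly except for a surplus on a set $B$. The following pieces have a deficit on $B$. The formula in (i) is of the kind used by Wood \cite{Wo68} to produce polynomial self-maps of odd-dimensional spheres.

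\begin{lemma}\label{connector}
{\rm(i)} Let $n=2r\geq4$ and $B=\{z\in S\subset\C^r\mid z_1=0\}$. For every odd $j\geq1$ there is a finite piece $\beta$ with $c_\beta=j-(j-1)\one_B$.

{\rm(ii)} Let $n\geq3$ and $B=\{(0,\ldots,0,1)\}$. For every even $j\geq2$ there is a piece $\beta$ with $c_\beta=j-j\one_B$.

In both cases $\beta$ is a $j$-sheeted smooth covering over $S\setminus B$.
\end{lemma}

\begin{proof}
(i) As $j$ is odd, $1+t+\cdots+t^{j-1}$ is positive on $\R$. It therefore equals $|p(t)|^2$ for a complex polynomial $p$. For $(z,w)\in S\subset\C\times\C^{r-1}$, put
$$\beta(z,w):=\big(z^j,\ p(|z|^2)\,w\big).$$
The identity $t^j+(1-t)|p(t)|^2=1$ shows that $\beta$ maps $S$ to $S$. It also shows that the preimages of $(z',w')\in S$ are exactly the points $(z,w'/p(|z|^2))$ with $z^j=z'$. These depend smoothly on $(z',w')$ when $z'\neq0$.

(ii) Write $j=2h$. For $(z,w)\in S\subset\C\times\R^{n-2}$, put $t={\rm Im}\,z^h$ and $u=({\rm Re}\,z^h,w)$, so that $(t,u)\neq0$. Define
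$$\beta(z,w):=\frac{(2tu,\ \|u\|^2-t^2)}{\|u\|^2+t^2},\qquad Z_\beta:=\{t=0\}=\beta^{-1}(B).$$
The set $Z_\beta$ is a union of great spheres of dimension $n-2\geq1$ on which $\beta$ is constant, so $Z_\beta\subseteq\crit(\beta)$. Off $Z_\beta$, the point $\beta(z,w)$ is the inverse stereographic image of
$$\frac ut=\Big(\cot h\theta,\ \frac{w}{(1-\|w\|^2)^{h/2}\sin h\theta}\Big),\qquad\theta=\arg z .$$
The $2h$ components of $S\setminus Z_\beta$ are given by $l\pi/h<\theta<(l+1)\pi/h$ and $\|w\|<1$. The map $u/t$ sends each of them diffeomorphically onto $\R^{n-1}$.
\qed\end{proof}

Let $f$ be a smooth map from a $d$-manifold to $S$. A {\it sheet} of $f$ over a cap $D$ is a smooth map $s$, defined near $D$, with $f\circ s={\rm id}$. It is an embedding, and its image contains no critical point of $f$. Two sheets are called disjoint if the images of their caps are disjoint.

\begin{lemma}\label{place}
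Let $n\geq3$, let $B$ be one of the sets in Lemma \ref{connector}, let $g_1,\ldots,g_N$ be finite pieces, and let $D_0,\ldots,D_N$ be pairwise disjoint caps. There is a regular map $\Psi:S\to S$ which is a diffeomorphism, such that $\Psi(B)\subset\inte D_0$ and $\Psi\circ g_i$ has a sheet over $D_i$ for $i=1,\ldots,N$.
\end{lemma}

\begin{proof}
The set $B$ lies in a closed half $\Sigma$ of a great $(d-1)$-sphere. Since $g_i$ has finite fibres, the constant rank theorem shows that it has a noncritical point. So there are pairwise disjoint small caps $U_1,\ldots,U_N$, disjoint from $\Sigma$, such that $g_i$ has a sheet over $U_i$. A thin neighborhood of $\Sigma$ gives a disc $U_0\supset B$ disjoint from these caps. By the disc theorem, there is a diffeomorphism $\Psi$ isotopic to the identity with
$$\Psi(B)\subset\inte D_0,\qquad \Psi^{-1}(D_i)\subset\inte U_i\quad(i=1,\ldots,N).$$
These conditions, and the property of being a diffeomorphism, persist under $C^1$-small perturbations. It remains to approximate $\Psi$ in $C^1$ by regular maps. This is a special case of \cite{BK22}, and can be seen directly as follows.

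Subdividing the isotopy writes $\Psi$ as a finite composition of diffeomorphisms that send no point to its antipode. Each factor has the form
$$x\mapsto\frac{(1-\|v(x)\|^2)x+2v(x)}{1+\|v(x)\|^2}$$
with a smooth tangent vector field $v$. Replace $v$ by $P(x)-\langle P(x),x\rangle x$, where the polynomial map $P$ is $C^1$-close to $v$ on $S$, and compose the resulting regular maps.
\qed\end{proof}

\subsection{Models, grafting and polynomial approximation}

\begin{definition}\label{defmodel}
A {\it model} is a smooth map $f:H\to S$ together with a real algebraic set $Z_f\subseteq\crit(f)$, such that
\begin{itemize}
\item[\rm(a)] $f=\iota$ outside a compact subset of $\inte\Omega$;
\item[\rm(b)] $\crit(f)$ is a finite disjoint union of compact sets $C_\alpha$, and for each $\alpha$ there is a regular map $g_\alpha:H\to S$ with $\crit(g_\alpha)=C_\alpha$ and $f=g_\alpha$ near $C_\alpha$;
\item[\rm(c)] $c_f(y):=\#(f^{-1}(y)\setminus Z_f)$ is finite for all $y\in S$.
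\end{itemize}
\end{definition}

The map $\iota$ itself is a model, with $Z_\iota=\emptyset$. The next lemma, a connected sum construction, inserts a piece into a model. We call this {\it grafting}.

\begin{lemma}\label{graft}
Let $n\geq3$. Let $f$ be a model with a sheet $s$ over a cap $D$ such that $s(D)\subset\inte\Omega$. Let $g$ be a piece with a sheet $s'$ over $D'$. Then there is a model $\tilde f$, equal to $f$ outside $s(\inte D)$, with
$$c_{\tilde f}=c_f+c_g-1 .$$
If $Z_f$ and $Z_g$ are empty, so is $Z_{\tilde f}$. Any further sheets of $g$ over $D'$, disjoint from $s'$ and from each other, give pairwise disjoint sheets of $\tilde f$ over $D'$ that lie in $s(\inte D)$.
\end{lemma}

\begin{proof}
Apply the disc theorem to a cap slightly larger than $D'$, composing with a reflection if necessary. This gives a diffeomorphism $\Phi$ of $S$ equal to $s'$ near $D'$. Put
$$E:=\Phi(D)=S\setminus s'(\inte D'),\qquad \psi_0:=\Phi\circ f:s(D)\to E .$$
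Then $\psi_0$ is a diffeomorphism, and $g\circ\psi_0=f$ near the boundary of $s(D)$.

Since $\crit(g)\subset\inte E$, there is a disc $E_0\subset\inte E$ containing $\crit(g)$ in its interior. Let $\pi$ be stereographic projection from a point of $s'(\inte D')$, followed by an affine isomorphism onto $H$. Choose this isomorphism so that $\pi(E_0)\subset s(\inte D)$, and so that $\pi$ and $\psi_0^{-1}$ induce the same orientation on $E_0$. The disc theorem gives a compactly supported diffeomorphism $\eta$ of $s(\inte D)$ with $\eta\circ\pi=\psi_0^{-1}$ on $E_0$. Then $\psi:=\psi_0\circ\eta$ is a diffeomorphism from $s(D)$ onto $E$. It equals $\psi_0$ near the boundary and $\pi^{-1}$ on $\pi(E_0)$.

Define $\tilde f:=g\circ\psi$ on $s(D)$ and $\tilde f:=f$ elsewhere, and put $Z_{\tilde f}:=Z_f\cup\pi(Z_g)$. The map $\tilde f$ is smooth, and its critical set is the disjoint union of $\crit(f)$ and $\pi(\crit(g))$. Near the latter set it agrees with the regular map $g\circ\pi^{-1}:H\to S$, whose critical set is exactly $\pi(\crit(g))$. The set $\pi(Z_g)$ is algebraic, being the preimage of $Z_g$ under the regular map $\pi^{-1}$. Since sheets avoid critical points,
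$$c_{\tilde f}=(c_f-\one_D)+(c_g-\one_{\inte D'})=c_f+c_g-1 .$$
So $\tilde f$ is a model. The further sheets of $g$ lie in $\inte E$, and $\psi^{-1}$ carries them to sheets of $\tilde f$.
\qed\end{proof}

Condition (b) allows us to make a model polynomial by changing only its parametrization and its length. The values of the map, and hence all coincidences among its critical values, are retained. The second half of the proof is the device behind Tougeron's implicit function theorem \cite{To68}.

\begin{lemma}\label{algebraic}
Let $f$ be a model, and let $\Omega_1\subset H$ be a closed ball containing $\Omega$ in its interior. For all large integers $\nu$ there are polynomial maps $P_\nu:H\to\R^n$, smooth maps $\psi_\nu:\Omega_1\to H$ and smooth positive functions $\mu_\nu$ on $\Omega_1$ such that
$$P_\nu=\mu_\nu\cdot(f\circ\psi_\nu)\quad\text{on }\Omega_1,$$
each $\psi_\nu$ fixes $\crit(f)$ pointwise, and $\psi_\nu\to{\rm id}$ in $C^1(\Omega_1)$.
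\end{lemma}

\begin{proof}
Let $J(x)$ be the $n\times n$ matrix with columns $\partial_1f(x),\ldots,\partial_df(x),f(x)$, and let $\Delta:=\det J$. Since $\|f\|=1$, the zero set of $\Delta$ is $\crit(f)$. Define $\Delta_\alpha$ from $g_\alpha$ in the same way. It is a regular function with zero set $C_\alpha$, and it equals $\Delta$ near $C_\alpha$. Put
$$\tilde\Delta:=\prod_\alpha\Delta_\alpha,\qquad
\lambda_\alpha:=\frac{\prod_{\beta\neq\alpha}\Delta_\beta^2}{\sum_\gamma\prod_{\beta\neq\gamma}\Delta_\beta^2},\qquad R:=\sum_\alpha\lambda_\alpha g_\alpha ,$$
with $\tilde\Delta=1$ and $R=0$ if there are no critical points. These are regular, because the sets $C_\alpha$ are disjoint. The quotient $\tilde\Delta/\Delta$ extends smoothly to $H$. Near $C_\alpha$ we have $f-R=\sum_{\beta\neq\alpha}\lambda_\beta(g_\alpha-g_\beta)$, and each term contains the factor $\Delta_\alpha^2$. Hence $f=R+\tilde\Delta^2V$ with a smooth map $V:H\to\R^n$.

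By the Weierstrass theorem there are polynomial maps $V_\nu\to V$ in $C^1(\Omega_1)$. The regular maps $R_\nu:=R+\tilde\Delta^2V_\nu$ satisfy
\begin{equation}\label{close}
R_\nu=f+\Delta^2\varepsilon_\nu,\qquad\varepsilon_\nu\to0\ \text{ in }C^1(\Omega_1),
\end{equation}
with smooth $\varepsilon_\nu$. For $\eta=(\xi,\tau)\in\R^d\times\R$, Taylor's formula with integral remainder gives
\begin{equation}\label{taylor}
(1+\Delta(x)\tau)\,f(x+\Delta(x)\xi)=f(x)+\Delta(x)J(x)\eta+\Delta(x)^2Q(x,\eta),
\end{equation}
where $Q$ is smooth and vanishes to second order at $\eta=0$. Let $J^\sharp$ be the adjugate of $J$. By the implicit function theorem and compactness of $\Omega_1$, the equation
$$\eta+J^\sharp(x)Q(x,\eta)=\zeta$$
has a smooth solution $\eta=\Xi(x,\zeta)$ for $x\in\Omega_1$ and small $\zeta$, with $\Xi(x,0)=0$. Put
$$\eta_\nu(x)=(\xi_\nu(x),\tau_\nu(x)):=\Xi\big(x,J^\sharp(x)\varepsilon_\nu(x)\big).$$
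Then $\eta_\nu\to0$ in $C^1(\Omega_1)$. Multiplying the equation by $J$ gives $J\eta_\nu+\Delta Q(x,\eta_\nu)=\Delta\varepsilon_\nu$. So \eqref{close} and \eqref{taylor} yield
$$R_\nu=(1+\Delta\tau_\nu)\,f\circ\psi_\nu,\qquad\psi_\nu:={\rm id}+\Delta\xi_\nu .$$
The factor $1+\Delta\tau_\nu$ is positive for large $\nu$. Multiplying $R_\nu$ by a positive common denominator gives $P_\nu$.
\qed\end{proof}

\section{Existence of Tensors with Constant Multiplicity}\label{exist}

By Lemma \ref{graft}, grafting a piece $g$ adds $c_g-1$ to the counting function. We first find collections of pieces for which these contributions sum to a constant.

\begin{proposition}\label{system}
Let $n\geq3$. Let $B$ be as in Lemma \ref{connector}{\rm(i)} if $n$ is even, and as in Lemma \ref{connector}{\rm(ii)} if $n$ is odd. There are positive integers $a$ and $L_0$ with the following property. For each $\epsilon\in\{0,1\}$ there are finite pieces $g_1,\ldots,g_N$ with $N<L_0$, and a piece $\beta$ that is a smooth covering with at least $L_0$ sheets over $S\setminus B$, such that
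\begin{equation}\label{balance}
(c_\beta-1)+\sum_{i=1}^N(c_{g_i}-1)=a+\epsilon\quad\text{on }S .
\end{equation}
If $n$ is even, $\beta$ is finite as well.
\end{proposition}

\begin{proof}
Let $n=2r$. Apply Lemma \ref{pattern} with $t(T)=3$ if $1\in T\neq I_r$, and $t(T)=1$ otherwise. By Lemma \ref{blocks}(i), for either value $N\in\{M,M+1\}$ we obtain $N$ finite pieces with $\sum c_{g_i}=M+2M\one_B$. Take $\beta$ from Lemma \ref{connector}(i) with $j=2M+1$. The left side of \eqref{balance} is then $3M-N$. So $a=2M-1$ and $L_0=M+2$ will do.

Let $n=2r+1$. Apply Lemma \ref{pattern} with $t(I_r)=4$, and $t(T)=1$ otherwise. For either value $N'\in\{4M,4M+1\}$ we obtain a family $\G_1$ on $\C^r$ whose counting function is $M$ away from $0$ and $N'$ at $0$. We also obtain a family $\G_2$ with constant counting function $M$. The maps $s\mapsto\pm s^2$ are blocks on $\R$. Consider the union of $\G_1\oplus(s^2)$ and $\G_2\oplus(-s^2)$, which has $N=N'+M$ members. Its counting function at $(z,y_n)\in\C^r\times\R$ equals $2c_{\G_1}(z)$ for $y_n>0$, equals $2M$ for $y_n<0$, and equals $c_{\G_1}(z)+M$ for $y_n=0$. On $S$ it is therefore $2M+j\one_B$, where $j:=2N'-2M\geq6M$. Take $\beta$ from Lemma \ref{connector}(ii) with this $j$. The left side of \eqref{balance} is
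$$j-1+2M-N=N'-M-1.$$
Since $M\geq2$, the values $a=3M-1$ and $L_0=5M+2$ will do.
\qed\end{proof}

The pieces in \eqref{balance} cannot simply be grafted onto one another. The spare sheets of $\beta$ lie over the complement of a cap containing $B$, so a piece $g_i$ attached there needs a sheet over that cap. But $B$ is where the $g_i$ have their surplus, and they need not have sheets there. We get around this by arranging many copies of the collection in a cycle, and attaching the pieces $g_i$ of each copy to the pieces $\beta$ of other copies.

\begin{proposition}\label{modelexists}
There is an integer $k_0(n)$, with $k_0(2)=1$, such that for every $k\geq k_0(n)$ there is a model $f$ with $c_f=c_\iota+k-1$. If $n$ is even, one can take $Z_f=\emptyset$.
\end{proposition}

\begin{proof}
For $n=2$, write $\iota=\exp({\rm i}\theta)$, with $H$ oriented so that $\theta'>0$. Let $\sigma$ be a smooth nondecreasing function that rises from $0$ to $1$ within a compact subinterval of $\inte\Omega$. Then $f=\exp({\rm i}\theta+2\pi{\rm i}(k-1)\sigma)$ has no critical points, and is the required model.

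Let $n\geq3$. Take $a$ and $L_0$ from Proposition \ref{system}, and put $k_0(n):=1+a\max\{a,L_0\}$. For $k\geq k_0(n)$, division with remainder gives
$$k-1=\sum_{l\in\mathbb Z/L\mathbb Z}(a+\epsilon_l),\qquad L\geq L_0,\quad\epsilon_l\in\{0,1\}.$$
Choose pairwise disjoint caps $D_l\subset\iota(\inte\Omega)$, indexed by $l\in\mathbb Z/L\mathbb Z$. For each $l$, take the pieces of Proposition \ref{system} with $\epsilon=\epsilon_l$, and let $N_l<L_0$ be the number of the $g_i$. Compose all these pieces, including $\beta$, with the map $\Psi_l$ that Lemma \ref{place} provides for the caps $D_l,D_{l+1},\ldots,D_{l+N_l}$. Call the results $\beta_l$ and $g_{l,i}$. They have the following properties.
\begin{itemize}
\item[(1)] They still satisfy \eqref{balance}, because $\Psi_l$ is a bijection.
\item[(2)] The piece $\beta_l$ has at least $L_0$ pairwise disjoint sheets over $D_l'$, because it is a covering over a slightly larger cap.
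\item[(3)] The piece $g_{l,i}$ has a sheet over $D_{l+i}$.
\end{itemize}

Start with the model $\iota$, which has pairwise disjoint sheets over the caps $D_l$. For each $l$, graft $\beta_l$ onto the sheet over $D_l$. By (2) and Lemma \ref{graft}, the resulting model has at least $L_0-1$ sheets over each $D_l'$. All these sheets are pairwise disjoint and lie in $\inte\Omega$.

For a given $l'$, at most $L_0-1$ pairs $(l,i)$ satisfy $l+i=l'$, since $1\leq i<L_0$. We can therefore assign to each $g_{l,i}$ its own sheet over $D_{l+i}'$. By (3), Lemma \ref{graft} allows us to graft $g_{l,i}$ onto that sheet, and doing so leaves the other sheets untouched. By (1), the final model $f$ satisfies
$$c_f=c_\iota+\sum_l\Big((c_{\beta_l}-1)+\sum_{i=1}^{N_l}(c_{g_{l,i}}-1)\Big)=c_\iota+k-1 .$$
For even $n$ all the pieces are finite, so $Z_f=\emptyset$.
\qed\end{proof}

We can now prove the main result.

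\begin{theorem}\label{main}
Let $K\subset\R^n$ be a proper cone with $n\geq2$, and let $k\geq k_0(n)$. For every sufficiently large $m$ there is a tensor $\A$ of order $m$ with constant multiplicity $k$ on $K$. If $n$ is even, $\A$ can be chosen so that, in addition,
\begin{itemize}
\item[\rm(i)] $\A$ is an R$_0$-tensor on $K$;
\item[\rm(ii)] when $K=\R^n_+$, every principal sub-tensor $\A_\alpha$ is $\R_+^{|\alpha|}$-nonsingular.
\end{itemize}
\end{theorem}

\begin{proof}
Let $f$ be the model of Proposition \ref{modelexists}, and write $Z=Z_f$. Let $W\subset\inte\Omega$ be a compact set outside which $f=\iota$, so that $Z\subseteq\crit(f)\subseteq W$. Take $P=P_\nu$, $\psi=\psi_\nu$ and $\mu=\mu_\nu$ from Lemma \ref{algebraic}. For large $\nu$, the map $\psi-{\rm id}$ is uniformly small and has a small Lipschitz constant. Hence
\begin{equation}\label{psi}
\psi\text{ is injective on }\Omega,\qquad\psi(\partial\Omega)\cap W=\emptyset,\qquad W\subset\psi(\inte\Omega),
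\end{equation}
the last by the contraction principle. Since $\psi$ fixes $Z$ pointwise, a point $u\in\Omega$ lies in $Z$ if and only if $\psi(u)$ does.

For $x\in K\setminus\{0\}$ let $\hat x:=x/\langle e,x\rangle\in\Omega$. Define
$$F_0(x):=\|x\|\,\iota(\psi(\hat x)),\qquad F_1(x):=\|x\|\,f(\psi(\hat x)),\qquad F_0(0):=F_1(0):=0 .$$
Both maps are positively homogeneous of degree one, and they agree on $\partial K$ by \eqref{psi}. Because $\|x\|\iota(\hat x)=x$, the derivative of $F_0-{\rm id}$ tends to zero uniformly on $K\setminus\{0\}$ as $\nu\to\infty$. Fix $\nu$ so large that $F_0-{\rm id}$ has Lipschitz constant at most $1/2$ on $K$. For $F_0$, equation \eqref{normal} reads $y+(F_0-{\rm id})(\Pi y)=-q$. As $\Pi$ is nonexpansive, the contraction principle gives
\begin{equation}\label{unique}
\#\SOL(K,q,F_0)=1\qquad\forall\,q\in\R^n .
\end{equation}

Let $p$ be a polynomial on $H$ with zero set $Z$, taking $p=1$ if $Z=\emptyset$. For any $m\geq2$ with $m-1\geq\deg(p^2P)$, the formula
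$$\A x^{m-1}:=\langle e,x\rangle^{m-1}\,p(\hat x)^2P(\hat x)$$
defines a homogeneous polynomial map of degree $m-1$, and thus a tensor $\A$. On $K\setminus\{0\}$ we have
$$\A x^{m-1}=F_1(\varrho(x)x),\qquad\varrho(x):=\langle e,x\rangle^{m-1}p(\hat x)^2\mu(\hat x)/\|x\| .$$
The function $\varrho$ vanishes exactly on the rays through $Z$, which lie in $\inte K$. On every other open ray of $K$, the map $x\mapsto\varrho(x)x$ is a bijection of the ray. It follows that, for every $q$, the sets $\SOL(K,q,\A)$ and $\SOL(K,q,F_0)$ have equally many points on $\partial K$, the origin included.

Now let $q\neq0$ and $y:=-q/\|q\|$. A point of $\inte K$ is a solution exactly when the map takes the value $-q$ there. Hence the numbers of interior solutions for $\A$ and for $F_0$ are, respectively,
$$\#\{u\in\psi(\inte\Omega)\setminus Z\mid f(u)=y\}\quad\text{and}\quad\#\{u\in\psi(\inte\Omega)\mid\iota(u)=y\}.$$
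By \eqref{psi}, the set $Z$ lies in $\psi(\inte\Omega)$, and $f=\iota$ outside $\psi(\inte\Omega)$. The difference of the two numbers is therefore $c_f(y)-c_\iota(y)=k-1$. Together with \eqref{unique}, this gives $\#\SOL(K,q,\A)=k$.

Finally, let $n$ be even, so that $Z=\emptyset$. Then $\A x^{m-1}\neq0$ on $K\setminus\{0\}$. On $\partial K\setminus\{0\}$ we have
$$\A x^m=\varrho(x)\langle x,F_0(x)\rangle\geq\tfrac12\varrho(x)\|x\|^2>0 .$$
These two facts exclude nonzero solutions for $q=0$, which proves (i). For $K=\R^n_+$, the first fact proves (ii) for $\alpha=I_n$. The second, applied to vectors supported in $\alpha$, proves it for $\alpha\neq I_n$.
\qed\end{proof}

\begin{remark}
Condition (ii) is the one under which all complementary cones are shown to be closed in \cite[Sects.~3 and 4]{YLH16}. The proof gives more: every proper principal sub-tensor of $\A$ is strictly copositive. So Murty's theorem fails even among tensors that are well behaved on the whole boundary of $\R^n_+$.
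\end{remark}

\section{Topological Restrictions on the Multiplicity}\label{top}

In this section the proper cone $K$ is semialgebraic. This covers polyhedral, second-order and positive semidefinite cones. Suppose that $\A$ has constant multiplicity $k$ on $K$, and define
$$\mathcal N(y):=\A(\Pi y)^{m-1}+\|y-\Pi y\|^{m-2}(y-\Pi y).$$
This map is continuous, semialgebraic and positively homogeneous of degree $m-1$. The map $w\mapsto\|w\|^{m-2}w$ is a bijection of each ray. So, just as for \eqref{normal}, $\Pi$ maps $\mathcal N^{-1}(-q)$ bijectively onto $\SOL(K,q,\A)$. Put
$$\Lambda:=\SOL(K,0,\A)\cap S,\qquad\Lambda_0:=\mathcal N^{-1}(0)\cap S .$$
By homogeneity, $y\mapsto\Pi y/\|\Pi y\|$ is a semialgebraic bijection from $\Lambda_0$ onto $\Lambda$, and every fibre of
\begin{equation}\label{phi}
\varphi:=\mathcal N/\|\mathcal N\|:\ S\setminus\Lambda_0\to S
\end{equation}
has exactly $k$ points.

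\subsection{The parity of the dimension}

Let $\chi$ be the Euler characteristic of semialgebraic sets \cite[Chap.~4]{Dr98}. It agrees with the usual one on compact sets, is additive over finite partitions, and is invariant under semialgebraic bijections. If all fibres of a semialgebraic map $X\to Y$ have $k$ points, then $\chi(X)=k\chi(Y)$.

\begin{theorem}\label{euler}
Let $\A$ have constant multiplicity $k$ on a semialgebraic proper cone $K\subset\R^n$. Then
$$\chi\big(\SOL(K,0,\A)\cap S\big)=\begin{cases}2-2k,&n\text{ odd},\\0,&n\text{ even}.\end{cases}$$
In particular, if $n$ is odd and $\A$ is an R$_0$-tensor on $K$, then $k=1$, and the TCP has a unique solution for every $q$.
\end{theorem}

\begin{proof}
Applying the properties of $\chi$ to \eqref{phi} gives $\chi(S)-\chi(\Lambda)=k\chi(S)$. Here $\chi(S)=2$ for odd $n$ and $\chi(S)=0$ for even $n$. For an R$_0$-tensor, $\Lambda$ is empty.
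\qed\end{proof}

Thus the set $Z_f$ in the odd-dimensional construction cannot be dispensed with. On $\R^n_+$, nonsingularity of all principal sub-tensors implies the R$_0$ property, because a nonzero $x\in\SOL(\R^n_+,0,\A)$ with support $\alpha$ satisfies $\A_\alpha x_\alpha^{m-1}=0$. Theorems \ref{main} and \ref{euler} therefore answer question ii).

\begin{corollary}\label{dichotomy}
Let $K\subset\R^n$ be a semialgebraic proper cone with $n\geq2$. The statement
\begin{center}
every R$_0$-tensor with constant multiplicity $k$ on $K$ has $k=1$
\end{center}
is true if and only if $n$ is odd. For $K=\R^n_+$, the same holds with R$_0$-tensors replaced by tensors whose principal sub-tensors $\A_\alpha$ are all $\R^{|\alpha|}_+$-nonsingular.
\end{corollary}

\subsection{Multiplicity two}

For $n=2$, Theorem \ref{main} realizes every $k$ by an R$_0$-tensor. In higher dimensions one value is always missing. Two-to-one maps of manifolds have been studied since Civin \cite{Ci43}; we give a direct argument for the semialgebraic case.

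\begin{theorem}\label{two}
Let $K\subset\R^n$ be a semialgebraic proper cone with $n\geq3$. No R$_0$-tensor has constant multiplicity $2$ on $K$.
\end{theorem}

\begin{proof}
Otherwise \eqref{phi} is a continuous semialgebraic map $\varphi:X\to Y$ between two spheres of dimension $d\geq2$, all of whose fibres have two points.

We first make $\varphi$ simplicial. By Hardt's triviality theorem and the triangulation theorem \cite[Chap.~9]{BCR98}, $Y$ has a semialgebraic triangulation such that the preimage of each open simplex is the disjoint union of two continuous sections. At a boundary point of the simplex, the cluster set of a section is nonempty, connected and contained in a finite fibre. So the section extends continuously to the closed simplex. On each open face, the extension is one of the two sections over that face. The lifted simplices thus form a regular cell decomposition of $X$. After barycentric subdivision, $\varphi$ is simplicial, and every simplex of $Y$ has exactly two lifts, each mapped isomorphically.

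In a triangulated $d$-sphere, each $(d-1)$-simplex lies in exactly two $d$-simplices, which we call adjacent. Any two $d$-simplices are joined by a chain of adjacent ones, and the link of each $(d-2)$-simplex is a circle.

Let $\tau$ be the common facet of adjacent $d$-simplices $\sigma_1,\sigma_2$ of $Y$. There are two possibilities. Either each lift of $\tau$ lies in one lift of $\sigma_1$ and one lift of $\sigma_2$, or one lift of $\tau$ lies in both lifts of $\sigma_1$ and the other in both lifts of $\sigma_2$. In the second case we call $\tau$ a {\it wall}.

Let $\kappa$ be a $(d-2)$-simplex of $Y$, contained in $w$ walls. The disjoint union of the links of its two lifts consists of two circles, and maps two-to-one onto the link of $\kappa$. If $w\geq1$, the walls cut the link of $\kappa$ into $w$ arcs. Over each arc lie two paths that are joined to each other at both ends, and so form a whole circle. Hence $w=2$. If $w=0$, the two circles form a double covering, so each is mapped bijectively.

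The walls therefore form a $(d-1)$-cycle modulo $2$. Since $H_{d-1}(Y;\mathbb Z/2)=0$, the $d$-simplices of $Y$ can be colored with two colors so that the color changes exactly across the walls. Adjacent $d$-simplices of $X$ are mapped either to the same simplex or to simplices whose common facet is not a wall. In both cases their images have the same color. As $\varphi$ is onto, only one color occurs, and there are no walls.

It follows that $\varphi$ is a double covering over the complement of the $(d-3)$-skeleton of $Y$. This complement is simply connected, since the skeleton is a closed semialgebraic set of codimension at least three. Its preimage is the complement of the $(d-3)$-skeleton of $X$, which is connected. This is a contradiction.
\qed\end{proof}

\section{Conclusions}\label{concl}

Murty's theorem on constant numbers of solutions fails for tensors in every dimension $n\geq2$ and on every proper cone. For R$_0$-tensors on semialgebraic proper cones, it holds exactly when $n$ is odd. The multiplicities of such tensors are all positive integers if $n=2$, and only $1$ if $n$ is odd. If $n\geq4$ is even, they include $1$ and all sufficiently large integers, but not $2$.

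We have not decided the finitely many values $3\leq k<k_0(n)$ in the last case, and we do not know whether $k_0(n)$ can be chosen independently of $n$. The tensors in Theorem \ref{main} come from an approximation argument, which gives no bound on their order and does not make them symmetric. It would be interesting to know whether multiplicities $k>1$ occur in dimensions $n\geq3$ for symmetric tensors, or for tensors of order three.

\end{document}
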